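# How Small Can the Garrote Penalty Be? Redundant Components of GCV-Tuned Smoothing Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonnegative garrote for functional ANOVA models starts from a smoothing spline whose smoothing parameters, one per component, are chosen by generalized cross-validation (GCV). We ask what GCV does to a redundant component, and how large a garrote penalty $\lambda$ is then needed to remove it. We treat cubic splines with Gaussian errors, a fixed number of components and a lower limit on the smoothing parameters. The model is either an ANOVA model with uniform covariates or an additive model with a smooth positive covariate density.

We show that GCV estimates every redundant component at the parametric rate. For uniform covariates, a vanishing penalty selects consistently if and only if $n\lambda\to\infty$. The same holds in the additive case if each true component has nonzero curvature at an endpoint. Without that condition, the sharp threshold that covers all additive signals is $n^{-17/18}$.

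## 1 Introduction

Suppose that we observe $y_i=\mu+f(x_i)+\epsilon_i$, $i=1,\dots,n$, with $x_i\in[0,1]^p$. A functional ANOVA model writes

$$f=\sum_{u\in\mathcal U}f_u,$$

where $\mathcal U$ is a collection of nonempty subsets of $\{1,\dots,p\}$ and $f_u$ depends only on the variables in $u$. We call a component redundant if $f_u=0$.

To remove such components, Yuan (2007) extended the nonnegative garrote of Breiman (1995). Each component of an initial estimate is multiplied by a nonnegative factor, and the factors are penalized with weight $\lambda$. Yuan's consistency theorem asks that $\lambda$ be of larger order than the initial error, whose minimax order for additive cubic splines is $n^{-2/5}$. The final error is bounded by $O_p(\lambda)$, and Yuan asked whether this loss is unavoidable. Related garrotes are studied by Yuan and Lin (2007), Cantoni, Flemming and Ronchetti (2011), and Antoniadis, Gijbels and Verhasselt (2012). Other two-step estimators combine consistent selection with the optimal rate (Huang, Horowitz and Wei, 2010; Storlie et al., 2011).

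The initial estimate that Yuan recommends has a feature that a bound on its overall error ignores. Its smoothing parameters are chosen by GCV, separately for each component, so it may already have done much of the selection. Marra and Wood (2011) compare this kind of selection with the garrote by simulation. How much is left for the garrote to do?

For a single smoother applied to pure noise, criteria of this type are known to choose $O_p(1)$ degrees of freedom (Eubank and Hart, 1992; Kneip, 1994). Crainiceanu and Ruppert (2004) give related likelihood theory. Here, however, the other components carry signal and are tuned at the same time. Asymptotic optimality in the sense of Li (1986) is too coarse for our question, because it neglects everything of smaller order than the total risk. Moreover, smoothing bias leaks between correlated terms. Rice (1986) showed that this can destroy the parametric rate even for one linear coefficient.

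We show that, under the conditions of Section 2, GCV nevertheless reduces every redundant component to size $n^{-1/2}$. We then find sharp thresholds for $\lambda$. They lie below even the square of $n^{-2/5}$, and just above them selection adds at most $O_p(n^{-1/2})$ to the estimation error. We know of no earlier results of this kind for splines with several data-driven smoothing parameters.

Section 2 defines the procedure. Sections 3 and 4 treat the initial estimate and the garrote. Section 5 gives two limit laws, and Section 6 concludes. Proofs are in the appendix.

## 2 Method

Following Lin and Zhang (2006), let $\bar H$ be the second-order Sobolev space of functions on $[0,1]$ with integral zero, with squared norm

$$J(g)=\Big(\int g'\Big)^2+\int (g'')^2 .$$

Let $H_u$ be the tensor product of copies of $\bar H$ over the variables in $u$, and let $H=\bigoplus_{u\in\mathcal U}H_u$. On all these spaces, $J(g)=\|g\|_H^2$ is the squared norm and $J(g,h)$ the inner product. We also write $\langle g,h\rangle=\operatorname{Cov}\{g(X),h(X)\}$ and $\|g\|^2=\langle g,g\rangle$.

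The spline minimizes, over $\mu\in\mathbb R$ and $g\in H$,

$$\frac1n\sum_i\{y_i-\mu-g(x_i)\}^2+\sum_u\tau_uJ(g_u),$$

where $\tau_u=\infty$ forces $g_u=0$. Let $\mathrm{RSS}(\tau)$ be its residual sum of squares and $\mathrm{df}(\tau)$ the trace of its hat matrix. Let $\hat\tau$ be any measurable global minimizer of

$$\frac{\mathrm{RSS}(\tau)}{\{1-\mathrm{df}(\tau)/n\}^2},\qquad \tau\in[\tau_*/n,\infty]^{\mathcal U}.$$

Here $\tau_*>0$ is an arbitrary constant, so the usual order $n^{-4/5}$ is well inside the search region. The resulting fit $\tilde f=\sum_u\tilde f_u$ is the initial estimate.

For $\lambda>0$, the garrote minimizes

$$\frac12\sum_i\Big\{y_i-\mu-\sum_ud_u\tilde f_u(x_i)\Big\}^2+n\lambda\sum_ud_u$$

over $\mu$ and $d\ge0$. It returns $\hat f=\sum_ud_u\tilde f_u$ and $\hat A=\{u:d_u\tilde f_u\ne0\}$.

Throughout, $\mathcal U$ and $f\in H$ are fixed, and both $A=\{u:f_u\neq0\}$ and $B=\mathcal U\setminus A$ are nonempty. The $x_i$ are independent copies of $X$. The errors are independent $N(0,\sigma^2)$, with $\sigma>0$, and independent of the $x_i$. We assume one of two designs.

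**(I)** $X$ is uniform on $[0,1]^p$, and $\mathcal U$ is arbitrary.

**(II)** The model is additive, and $X$ has a positive $C^3$ density on $[0,1]^p$.

Under (II) we sometimes add an endpoint condition.

**(E)** Each true component is $C^2$, and $f_u''(0)\ne0$ or $f_u''(1)\neq0$.

## 3 The Initial Estimate

**Theorem 1.** *Under (I) or (II), every $u\in B$ satisfies*

$$1/\hat\tau_u=O_p(1)\qquad\text{and}\qquad\|\tilde f_u\|_H=O_p(n^{-1/2}).$$

The rate holds in the Sobolev norm, and hence also uniformly. It needs neither undersmoothing of the true components nor condition (E).

Rice's bias is present here too. It enters the equation for $\sqrt n\tilde f_u$ through a term of order $\sqrt n\max_{v\in A}\hat\tau_v$, which can diverge. The proof shows that fitting this leaked bias earns no reward in the GCV score. When the leak is large, GCV responds by smoothing the redundant component more heavily.

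## 4 Asymptotic Properties of the Garrote

**Theorem 2.** *Let $\lambda=\lambda_n$ be a deterministic positive sequence tending to zero.*

*(a) Under (I), or under (II) and (E), $P(\hat A=A)\to1$ if and only if $n\lambda\to\infty$.*

*(b) Under (II), $P(\hat A=A)\to1$ if $n^{17/18}\lambda\to\infty$. For some signals and densities satisfying (II), this condition is also necessary.*

*(c) Whenever the sufficient condition in (a) or (b) holds,*

$$\|\hat f-f\|\le\|\tilde f-f\|+O_p(n^{-1/2}+\lambda).$$

For example, $\lambda=n^{-0.9}$ selects consistently under either design, and preserves the initial error with leading constant one and a parametric remainder. The refitting step suggested by Yuan (2007) is therefore not needed to recover the rate.

A component that GCV has set to zero cannot be selected. So the necessity in (a) also shows that, in those cases, GCV alone does not select consistently.

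## 5 Examples

### 5.1 Uniform Covariates

Under (I) we can describe the threshold exactly. Let $\kappa_{u,1}\ge\kappa_{u,2}\ge\cdots$ be the eigenvalues of the form $\int g^2$ relative to $J$ on $H_u$. Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and put $s_m(\theta)=\theta\kappa_{u,m}/(1+\theta\kappa_{u,m})$. Define

$$\theta_u^*=\arg\min_{\theta\ge0}\sum_m\big[\{s_m(\theta)^2-2s_m(\theta)\}\xi_m^2+2s_m(\theta)\big],\qquad L_u=\sum_ms_m(\theta_u^*)\,\xi_m^2 .$$

**Theorem 3.** *The minimizer $\theta_u^*$ exists and is unique almost surely. Under (I), if $\lambda=t\sigma^2/n$, then*

$$P(\hat A=A)\to\prod_{u\in B}P(L_u\le t)$$

*at every continuity point $t>0$ of the right side.*

The law of $L_u$ depends only on the order $|u|$. Given $\sigma^2$, one can therefore choose $t$ in advance to guarantee any prescribed asymptotic probability of exact recovery below one.

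### 5.2 A Very Smooth Signal and a Dependent Redundant Covariate

Condition (E) produces boundary bias (Rice and Rosenblatt, 1983). This forces GCV to use $\hat\tau_u=o_p(n^{-1/2})$ for the true components, which makes the leak negligible. A smoother signal lets GCV smooth more, and the leak can then dominate the noise.

Take $p=2$, $f_1\ne0$ and $f_2=0$. Suppose that some square-integrable function $v(x_1)$ satisfies

$$J(f_1,\phi)=\langle v,\phi\rangle\quad\text{for all }\phi\in H_1. \tag{1}$$

Define $g_0\in H_2$ by $J(g_0,\phi)=\langle v,\phi\rangle$ for all $\phi\in H_2$.

**Theorem 4.** *Assume (II), (1) and $g_0\neq0$. Then $P(\tilde f_2=0)\to1/2$, and*

$$\sqrt n\,\tilde f_2\ \to\ \frac{\sigma\max(\xi,0)}{[E\operatorname{Var}\{g_0(X_2)\mid X_1\}]^{1/2}}\;g_0$$

*in distribution in $H_2$, where $\xi\sim N(0,1)$. If also $\langle f_1,g_0\rangle=0$ and $\lambda\to0$, then $P(\hat A=A)\to1$ if and only if $n^{17/18}\lambda\to\infty$.*

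To meet these conditions, let $f_1\neq0$ be infinitely differentiable, compactly supported in $(0,1)$, and of integral zero. Put

$$v=f_1^{(4)},\qquad a=v-\frac{\int vf_1}{\int f_1^2}\,f_1 .$$

A compactly supported function cannot be an eigenfunction of $d^4/dx^4$, so $a\neq0$. Give $X$ the density $1+c\,a(x_1)a(x_2)$ with $c>0$ small. Its marginals are uniform, and (1) follows by integration by parts. Since $\int va>0$ and $\int f_1a=0$, we have $g_0\ne0$ and $\langle f_1,g_0\rangle=0$.

## 6 Conclusion

In the settings studied here, GCV leaves the garrote only a remainder of parametric size to remove. The penalty needed is governed by the noise in that remainder and by the smoothing bias that leaks into it.

We have not treated a growing number of components, or interactions with dependent covariates. In the latter case a redundant component can share a variable with a true one, and the smoothing property (F3) below can fail.

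## Appendix

By rescaling we take $\sigma=1$. Let $\langle\cdot,\cdot\rangle_n$ be the sample covariance with divisor $n$, and $\bar g$ the sample mean of $g$. Put

$$|g|^2=\|g\|^2+J(g)/n,\qquad W_n(g)=n^{-1/2}\sum_i\epsilon_i\{g(x_i)-\bar g\}.$$

Write $J_\tau(g,h)=\sum_u\tau_uJ(g_u,h_u)$, with $\infty\cdot0=0$, and $\theta_u=1/\tau_u$. Write $|\theta|=\max_u\theta_u$ and $\bar\tau=\max_{u\in A}\hat\tau_u$. The spaces $H_A$ and $H_B$ are the sums of the $H_u$ over $A$ and $B$.

The notation $a\lesssim b$ means $a\le O_p(1)\,b$, uniformly in the functions and smoothing parameters involved. We ignore events whose probability tends to zero. Fix $\alpha=.26$. We use three facts.

**(F1)** The density is bounded above and below, so $\|g\|^2\asymp\sum_u\int g_u^2$. In particular $|g_u|\lesssim|g|$.

**(F2)** For main effects, $\kappa_{u,m}\asymp m^{-4}$. Taking tensor products gives $m^{-4}\lesssim\kappa_{u,m}\lesssim m^{-1/\alpha}$. Since $2\alpha>1/2$, Sobolev embedding and interpolation give $\|g\|_\infty\lesssim\|g\|^{1-\alpha}\|g\|_H^\alpha$. Hence $\|g\|_\infty^2\lesssim n^\alpha|g|^2$.

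**(F3)** Let $\Pi$ be the $\langle\cdot,\cdot\rangle$-projection onto the closure of $H_A$. For $h\in H_B$, the components of $\Pi h$ have $C^3$ norm $\lesssim\|h\|$.

To see (F3), note that $\Pi h=0$ under (I). Under (II), the map $g\mapsto E\{g(X_k)\mid X_j\}$ is bounded from $L^2$ to $C^3$ for $j\ne k$. Up to constants, the components $a_j$ of $\Pi h$ satisfy $a_j=E(h-\sum_{k\neq j}a_k\mid X_j)$. Now use (F1).

For $h\in H_B$ put $h^\perp=h-\Pi h$. By (F1), $\|h^\perp\|\asymp\|h\|$.

### A.1 Two preliminary lemmas

Let $\Phi_u$ embed $(H_u,J)$ in $L^2$ modulo constants, with inner product $\langle\cdot,\cdot\rangle$. Put $K=\sum_u\theta_u\Phi_u\Phi_u^*$ and $D(\tau)=\operatorname{tr}K(I+K)^{-1}$.

**Lemma 1.** *On an enlarged probability space there is a centered Gaussian linear functional $W$ on $H$, with covariance $\langle\cdot,\cdot\rangle$, such that*

$$|\langle g,h\rangle_n-\langle g,h\rangle|\lesssim n^{-.24}|g||h|,\qquad |W_n(g)|\lesssim n^{.13}|g|,\qquad |W_n(g)-W(g)|\lesssim n^{-.055}|g|.$$

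*Uniformly in $\tau$, $\mathrm{df}(\tau)=1+D(\tau)+o_p(1)$ and $D(\tau)\lesssim n^{.26}$.*

The functional $W$ depends on $n$, but its law does not.

*Proof.* Work in $(H,|\cdot|)$. Let $V$ and $V_n$ represent the population and sample covariances, and let $(v_m,\phi_m)$ be the eigenpairs of $V$. By (F1) and (F2), $v_m\lesssim\min(1,nm^{-1/\alpha})$. Thus $\sum v_m\le\sum v_m^{1/2}\lesssim n^\alpha$.

Let $\zeta_i$ represent $g\mapsto g(x_i)-Eg(X)$, so that $|\zeta_i|^2\le Cn^\alpha$. Then $V_n-V=E_n-\bar\zeta\otimes\bar\zeta$, where $E_n=n^{-1}\sum_i\zeta_i\otimes\zeta_i-V$. We have

$$E|E_n\phi_m|^2\le Cn^{\alpha-1}v_m,\qquad E|\bar\zeta|^2\le Cn^{\alpha-1}.$$

The trace norm of $E_n$ is at most $\sum_m|E_n\phi_m|$. Therefore

$$\|V_n-V\|_{\rm HS}\lesssim n^{-.24},\qquad\|V_n-V\|_{\rm tr}\lesssim n^{-.11}.$$

This gives the first bound, and with it

$$|g|^2\lesssim\|g\|_n^2+J(g)/n\lesssim\|g\|_n^2+J_\tau(g). \tag{2}$$

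Represent $W_n$ by $V_n^{1/2}\xi$, where $\xi$ is a standard Gaussian sequence independent of the design. Let $V^{1/2}\xi$ represent $W$. The next two bounds follow from $\operatorname{tr}V_n\lesssim n^\alpha$ and the Powers–Størmer inequality $\|V_n^{1/2}-V^{1/2}\|_{\rm HS}^2\le\|V_n-V\|_{\rm tr}$.

Finally, restrict to the components with $\tau_u<\infty$, and let $\Lambda$ represent $J_\tau$. Then $D=\operatorname{tr}(V+\Lambda)^{-1}V$, and

$$\mathrm{df}-1-D=\operatorname{tr}\big[(V_n+\Lambda)^{-1}(V_n-V)\{I-(V+\Lambda)^{-1}V\}\big].$$

Both inverses are uniformly bounded, which proves the last two claims. ∎

The second lemma concerns a Gaussian problem that does not involve $n$. Let $G$ be a sum of some of the $H_u$, and let $[\cdot,\cdot]$ be an inner product on $G$ equivalent to $\langle\cdot,\cdot\rangle$. Write $[g,h]=J(\Gamma g,h)$, and let $w=\Gamma^{1/2}\xi\in G$. Let $\Theta$ multiply component $u$ by $\theta_u\ge0$. For $b\in G$, define

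$$M=(I+\Theta\Gamma)^{-1}\Theta,\qquad h^*=M(w+b),\qquad \Psi(\theta,b)=[h^*,h^*]-2J(w,h^*)+2\operatorname{tr}M\Gamma .$$

**Lemma 2.** *Let $\mathcal V\subset G$ be a finite-dimensional subspace. There are constants $c,C>0$ and a finite random variable $\Xi$ such that, for all $\theta$ and all $b\in\mathcal V$,*

$$\Psi(\theta,b)\ge c(\|h^*\|^2+|\theta|^{1/4})-\Xi,$$

$$J(w,Mw)\le\Xi|\theta|^{1/2},\qquad\|Mb\|_H\le C(1+|\theta|)^2\|Mb\|.$$

*Proof.* Enlarge $\mathcal V$ so that it contains the components of its elements. Put

$$L=(I+\Theta\Gamma)^{-1}=I-M\Gamma,\qquad T=\Gamma^{1/2}M\Gamma^{1/2}=I-(I+\Gamma^{1/2}\Theta\Gamma^{1/2})^{-1}.$$

Then $0\le T\le I$, and $T$ increases with $\theta$. Hence $T\le(|\theta|\Gamma)^{1/2}$. Since $\operatorname{tr}\Gamma^{1/2}<\infty$, the second claim follows.

The operator norm of $M$ is at most $|\theta|$. For $a\in\mathcal V$, the identity $a=La+\Theta\Gamma La$ and the equivalence of norms on $\mathcal V$ give

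$$\|a\|_H\le C(1+|\theta|)\|La\|. \tag{3}$$

Taking $a=\Theta b$ proves the third claim.

For the first claim, completing the square in $Mb\in L\mathcal V$ gives

$$\Psi\ge\tfrac12[h^*,h^*]+Q(\theta)-\tfrac12N(\theta)^2,$$

where

$$Q=\tfrac12[Mw,Mw]-2J(w,Mw)+2\operatorname{tr}T,\qquad N=\sup_{0\ne a\in\mathcal V}\frac{|2J(w,La)-[Mw,La]|}{[La,La]^{1/2}} .$$

Set $N=0$ if $\mathcal V=\{0\}$. For fixed $\theta$, $N^2$ is stochastically at most $4\chi^2_{\dim\mathcal V}$. The variable $Q$ is a constant plus the quadratic form of $T^2/2-2T$ in $\xi$, and $EQ=\frac12\operatorname{tr}T^2$. Bernstein's inequality for weighted $\chi^2_1$ variables gives

$$P\big(Q<\tfrac14\operatorname{tr}T^2\big)\le2\exp(-c\operatorname{tr}T^2).$$

Consider the shell $R\le|\theta|\le2R$, for $R=1,2,4,\dots$. There $\operatorname{tr}T^2\ge cR^{1/4}$, by (F2) and monotonicity of $T$. The operators $L$ and $M$ and their derivatives in $\theta$ have norms $O(R^2)$. Together with (3), this shows that $Q$ and $N$ are Lipschitz on $\{|\theta|\le2R\}$ with constant $CR^C\{1+J(w)\}$.

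Take a net of the shell with mesh $R^{-C}$ and polynomially many points. By a union bound and the Borel–Cantelli lemma, $Q-N^2\ge cR^{1/4}$ at all net points of all but finitely many shells. The Lipschitz bound extends this to $Q-N^2/2$ on those shells, up to a random constant independent of $R$. On the remaining bounded set, $Q$ and $N$ are bounded. ∎

### A.2 The smoothing parameters of the true components

Let $F_\tau$ be $\sqrt n$ times the spline with parameter $\tau$. Put $e=e(\tau)=F_\tau-\sqrt nf$ and $\ell_\tau(\phi)=W_n(\phi)-\langle e,\phi\rangle_n$. Write $\hat F$ and $\hat e$ when $\tau=\hat\tau$. The normal equations are

$$J(F_{\tau,u},\phi)=\theta_u\ell_\tau(\phi),\qquad\phi\in H_u. \tag{4}$$

Testing them with $e_u$ gives

$$J(e_u)\le nJ(f_u)+2\theta_u|\ell_\tau(e_u)|. \tag{5}$$

By (2) and (5), $|e|^2\lesssim\|e\|_n^2+1+(n^{.13}+\|e\|_n)|e|$, so

$$|e|\lesssim\|e\|_n+n^{.13}. \tag{6}$$

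If $\tau_u<\infty$ on $A$, then also $\|e\|_n^2+J_\tau(e)=W_n(e)-\sqrt nJ_\tau(f,e)$. Hence

$$|e|^2+J_\tau(F_\tau)\lesssim n^{.26}+n\max_{u\in A}\tau_u. \tag{7}$$

We have $\mathrm{RSS}(\tau)=\sum_i(\epsilon_i-\bar\epsilon)^2+\|e\|_n^2-2W_n(e)$. Define

$$\mathcal C(\tau)=\|e\|_n^2-2W_n(e)+2\,\mathrm{df}(\tau).$$

Suppose that a possibly random $\tau$ has $|e(\tau)|\lesssim n^{.13}$. Then $\mathrm{RSS}(\tau)=n+O_p(\sqrt n)$. Comparing GCV scores, and using $\mathrm{df}\lesssim n^{.26}$, gives

$$\mathcal C(\hat\tau)\le\mathcal C(\tau)+o_p(1). \tag{8}$$

**Lemma 3.** *We have $|\hat e|\lesssim n^{.13}$ and $\bar\tau\lesssim n^{-.37}$. Under (II), $\bar\tau\lesssim n^{-4/9}$. Under (II) and (E), $\bar\tau=o_p(n^{-1/2})$.*

*Proof.* By (7), we may use $\tau_u\equiv\tau_*/n$ in (8). Thus $\|\hat e\|_n^2\lesssim n^{.13}|\hat e|+n^{.26}$, and (6) gives the first claim.

For $u\in A$, fix an eigenfunction $\phi_u\in H_u$ with $J(f_u,\phi_u)\ne0$. It satisfies $|J(g,\phi_u)|\lesssim\|g\|$, so $|J(\hat F_u,\phi_u)|\asymp\sqrt n$. Now (4) gives $\sqrt n\hat\tau_u\lesssim n^{.13}$, the second claim.

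*The bound under (II).* We compare $\hat\tau$ with $\tau'$, where $\tau_u'=\min(\hat\tau_u,n^{-4/9})$ for every $u\in\mathcal U$. Write $F'=F_{\tau'}$ and $\Delta=F'-\hat F$. By (4),

$$\|\Delta\|_n^2+J_{\tau'}(\Delta)=\sum_u(1-\tau_u'/\hat\tau_u)\,\ell_{\hat\tau}(\Delta_u).$$

So $|\Delta|\lesssim n^{.13}$, and (8) applies to $\tau'$.

Rotfel'd's inequality states that $\operatorname{tr}\psi(K+K')\le\operatorname{tr}\psi(K)+\operatorname{tr}\psi(K')$ for positive operators and concave $\psi$ with $\psi(0)=0$. With $\psi(x)=x/(1+x)$ and (F2), it gives $D(\tau')-D(\hat\tau)\lesssim n^{1/9}$. Therefore

$$\|\Delta\|_n^2+2J_{\tau'}(F',\Delta)=\mathrm{RSS}(\hat\tau)-\mathrm{RSS}(\tau')\le O_p(n^{1/9}). \tag{9}$$

We bound each term of $J_{\tau'}(F',\Delta)$ from below. If $\hat\tau_u=\infty$, then $\Delta_u=F_u'$ and the term is nonnegative. Otherwise (4) gives

$$\langle\Delta,\phi\rangle_n+\hat\tau_uJ(\Delta_u,\phi)=(\hat\tau_u-\tau_u')J(F_u',\phi),\qquad\phi\in H_u. \tag{10}$$

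Let $g_u\in H_u$ equal $E(\Delta-\Delta_u\mid X_u)$ up to a constant. As in (F3), $\|g_u\|_H\lesssim\|\Delta\|$. By Lemma 1, $|\langle\Delta-\Delta_u-g_u,\phi\rangle_n|\lesssim n^{-.11}|\phi|$ on $H_u$. If $\Gamma_u$ represents $\langle\cdot,\cdot\rangle_n$ on $(H_u,J)$, it follows that

$$\Delta_u=(\hat\tau_u-\tau_u')(\Gamma_u+\hat\tau_u)^{-1}F_u'-(\Gamma_u+\hat\tau_u)^{-1}\Gamma_ug_u+\rho_u,\qquad|\rho_u|\lesssim n^{-.11}.$$

The first summand has nonnegative $J$-product with $F_u'$. The second has $H$-norm at most $\|g_u\|_H$, while $\tau_u'\|F_u'\|_H\lesssim n^{1/18}$ by (7). The third satisfies $\tau_u'J(F_u',\rho_u)=\ell_{\tau'}(\rho_u)=O_p(n^{.02})$.

Since $\|\Delta\|_n^2=\|\Delta\|^2+O_p(n^{.02})$, (9) yields $\|\Delta\|^2\lesssim n^{1/18}\|\Delta\|+n^{1/9}$. Thus $\|\Delta\|+\|\Delta\|_n\lesssim n^{1/18}$. For $u\in A$, putting $\phi=\phi_u$ in (10) gives $\sqrt n(\hat\tau_u-\tau_u')\lesssim n^{1/18}$, as required.

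*The bound under (E).* By symmetry, suppose that $f_u''(0)\ne0$. Fix a smooth $\psi$ on $[0,\infty)$, supported in $[0,1)$, with $\psi(x)=x$ near zero. Put $\eta=\hat\tau_u^{1/4}$, and let $\phi$ be $\eta\psi(x/\eta)$ minus its integral. Then

$$J(f_u,\phi)=-f_u''(0)+o_p(1),\qquad|\phi|\lesssim\eta^{3/2},\qquad|J(\hat e_u,\phi)|=\Big|\int\hat e_u\phi^{(4)}\Big|\lesssim\eta^{-5/2}n^{.13}.$$

Now (4) gives $\eta^4\sqrt n\lesssim\eta^{3/2}n^{.13}$, so $\hat\tau_u\lesssim n^{-.592}$. ∎

### A.3 Proofs of the theorems

Hold the parameters on $A$ at $\hat\tau_A$, and let $\theta=(\theta_u)_{u\in B}$ vary over the search region. Let $h=h(\theta)$ be the part of $F_\tau$ in $H_B$. We use Lemma 2 with

$$G=H_B,\qquad[g,\phi]=\langle g^\perp,\phi^\perp\rangle,\qquad J(w,\phi)=W(\phi^\perp).$$

The leaked bias $b\in H_B$ is defined by

$$J(b,\phi)=\sqrt n\sum_{u\in A}\hat\tau_uJ\{f_u,(\Pi\phi)_u\}.$$

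It lies in a fixed finite-dimensional space. Also $\|b\|_H\lesssim\sqrt n\bar\tau$, and $b=0$ under (I).

**Lemma 4.** *Uniformly in $\theta$, we have $h=M(w+b+r)$ with $\|r\|_H=o_p(1)$, and*

$$\mathrm{RSS}(\tau)-\mathrm{RSS}(\hat\tau_A,\infty)=[h,h]-2J(w,h)+O_p(n^{-.055})(|h|+|h|^2), \tag{11}$$

$$\mathcal C(\tau)-\mathcal C(\hat\tau_A,\infty)=\Psi(\theta,b)+o_p(1)\big(1+\|h^*\|^2+|\theta|^{1/4}\big). \tag{12}$$

*Moreover $|e(\tau)|\lesssim n^{.13}$, so (8) applies to all these $\tau$.*

*Proof.* Let $e^A=e(\hat\tau_A,\infty)$, and write $\Delta=e-e^A=h^\perp+\rho$ with $\rho\in H_A$. Subtracting the normal equations on $H_A$ gives

$$\|\rho\|_n^2+J_\tau(\rho)=J_\tau(\Pi h,\rho)-\langle h^\perp,\rho\rangle_n .$$

Since $\langle h^\perp,\rho\rangle=0$, (F3), Lemma 1 and Lemma 3 imply

$$|\rho|\lesssim(\bar\tau^{1/2}+n^{-.24})|h|\lesssim n^{-.185}|h|.$$

At $\theta=\hat\theta$ this shows that $|e^A|\lesssim|\hat e|\lesssim n^{.13}$. For general $\theta$, (4) gives $\|\Delta\|_n^2+J_\tau(\Delta)=W_n(h)-\langle e^A,h\rangle_n$. Hence $|e|\lesssim n^{.13}$.

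The left side of (11) is $\|\Delta\|_n^2+2\langle e^A,\Delta\rangle_n-2W_n(\Delta)$. Now (11) follows from Lemma 1, the bound on $\rho$, and $\langle e^A,h^\perp\rangle=0$.

Next test (4) with $\phi^\perp$, where $\phi\in H_B$ has $\phi_u=0$ whenever $\theta_u=0$. This gives

$$[h,\phi]+J_\tau(h,\phi)=J(w+b,\phi)+\sum_{u\in A}\hat\tau_uJ\{e_u,(\Pi\phi)_u\}+o_p(1)|\phi|.$$

The sum vanishes under (I). Under (II), integration by parts and (F3) bound each term by a multiple of $\hat\tau_u\|e_u'\|_\infty\|\phi\|$. By (5) and Lemma 3, $\hat\tau_u\|e_u\|_H\lesssim n^{1/18}$. The Gagliardo–Nirenberg inequality then gives

$$\hat\tau_u\|e_u'\|_\infty\lesssim(\hat\tau_u\|e_u\|)^{1/4}(\hat\tau_u\|e_u\|_H)^{3/4}\lesssim n^{-.03}.$$

Thus

$$[h,\phi]+J_\tau(h,\phi)=J(w+b+r,\phi),\qquad|J(r,\phi)|\le o_p(1)|\phi|, \tag{13}$$

where we set $r_u=0$ if $\theta_u=0$. This is the stated formula for $h$.

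The difference $g=h-h^*=Mr$ satisfies $[g,g]+J_\tau(g)=J(r,Mr)=o_p(1)$. By Cauchy–Schwarz and Lemma 2, $|J(w,g)|\le o_p(1)|\theta|^{1/4}$. By (5),

$$J(h)/n\lesssim|\theta|n^{-.74}\lesssim|\theta|^{1/4}n^{.01}.$$

So the right side of (11) equals $[h^*,h^*]-2J(w,h^*)$, up to the error allowed in (12).

It remains to compare degrees of freedom. Let $R=(I+\sum_{u\in A}\hat\theta_u\Phi_u\Phi_u^*)^{-1}$. For $j=1,2$, let $\Gamma_j$ represent $\langle\phi,R^j\phi\rangle$ on $(H_B,J)$. The operator $R$ fixes $\phi^\perp$, and

$$\langle\Pi\phi,R\Pi\phi\rangle=\min_{a\in H_A}\{\|\Pi\phi-a\|^2+J_\tau(a)\}\le C\bar\tau[\phi,\phi].$$

Therefore $\Gamma\le\Gamma_2\le\Gamma_1\le(1+C\bar\tau)\Gamma$. By the Woodbury formula,

$$D(\tau)-D(\hat\tau_A,\infty)=\operatorname{tr}\{(I+\Theta\Gamma_1)^{-1}\Theta\Gamma_2\}=\{1+O(\bar\tau)\}\operatorname{tr}M\Gamma .$$

The error is $O_p(n^{-.37+.26})$, and Lemma 1 completes the proof of (12). ∎

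From now on, $h=h(\hat\theta)=\sqrt n\sum_{u\in B}\tilde f_u$.

**Proof of Theorem 1.** By (8), the left side of (12) is at most $o_p(1)$ at $\hat\theta$. Lemma 2 then gives $|\hat\theta|+\|h^*\|=O_p(1)$. Consequently $\|Mw\|_H$ and $\|Mb\|$ are $O_p(1)$. The last claim of Lemma 2 bounds $\|Mb\|_H$, and so $\|h\|_H=O_p(1)$. ∎

**Proof of Theorem 2.** For factors $d$, put $E_d=\sum_ud_u\hat F_u-\sqrt nf$, and define the scores

$$S_u=W_n(\hat F_u)-\langle E_d,\hat F_u\rangle_n .$$

The Karush–Kuhn–Tucker conditions are $S_u\le n\lambda$, with equality when $d_u>0$. Consider the candidate $d$ with $d_u=0$ on $B$ and $S_u=n\lambda$ on $A$. Write $E_d=\hat e-h+z$, where $z$ lies in $Z=\operatorname{span}\{\hat F_u:u\in A\}$. By (4),

$$S_u=\hat\tau_uJ(\hat F_u)+\langle h-z,\hat F_u\rangle_n. \tag{14}$$

The sample Gram matrix of $\hat F_u/\sqrt n$, $u\in A$, converges to the nonsingular Gram matrix of the $f_u$. So the candidate exists and is unique. If $P$ is the $\langle\cdot,\cdot\rangle_n$-projection onto $Z$, then (7) and (14) give

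$$z=Ph+z',\qquad|Ph|\lesssim1,\qquad|z'|\lesssim\sqrt n\,\bar\tau+\sqrt n\,\lambda+n^{-.24}. \tag{15}$$

In particular $d_u\to1$ in probability for $u\in A$. All garrote solutions share their fitted values, and hence their scores. It follows that $\hat A=A$ if the candidate has $S_u<n\lambda$ on $B$, and only if it has $S_u\le n\lambda$ on $B$.

For $u\in B$, (13) and (14) give

$$S_u=J(w+b,h_u)-[h,h_u]+\langle h-z,h_u\rangle_n+o_p(1). \tag{16}$$

*Sufficiency.* Under (I), $b=0$ and $\langle z,h_u\rangle=0$. Lemma 1 and (15) then yield

$$S_u=W(h_u)+o_p(1+n\lambda), \tag{17}$$

and $W(h_u)=O_p(1)$. Under (II), $|S_u|\lesssim1+\sqrt n\bar\tau+\sqrt n\lambda$. Lemma 3 now proves sufficiency in (a) and (b).

*Necessity.* In case (a), suppose that $n\lambda\le t$ along a subsequence. Then $\|b\|_H=o_p(1)$ and $\langle z',h\rangle_n=o_p(1)$. Since $Ph\in H_A$,

$$\langle h-Ph,h\rangle_n=\|h-Ph\|_n^2\ge[h,h]+o_p(1).$$

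Sum (16) over $B$, and then use (8) and (12) to compare $\hat\theta$ with $\mathbf 1=(1,\dots,1)$. This gives

$$\sum_{u\in B}S_u\ge J(w,h)+o_p(1)\ge-\tfrac12\Psi(\hat\theta,b)+o_p(1)\ge-\tfrac12\Psi(\mathbf 1,0)+o_p(1).$$

The law of $\Psi(\mathbf 1,0)$ does not depend on $n$ and is unbounded below. So some $S_u$ exceeds $t$ with probability bounded away from zero. Necessity in (b) follows from Theorem 4 and the example after it.

*Part (c).* For $u\in A$, we have $\langle E_d,\hat F_u\rangle_n=W_n(\hat F_u)-n\lambda=O_p(\sqrt n+n\lambda)$. Since $|E_d|\lesssim n^{.13}+\sqrt n\lambda$, Lemma 1 gives the same bound for $\langle E_d,\hat F_u\rangle$. So the $\langle\cdot,\cdot\rangle$-projection of $E_d$ onto $Z$ has norm $O_p(1+\sqrt n\lambda)$. The orthogonal part has norm at most $\|\hat e-h\|\le\|\hat e\|+O_p(1)$. Divide by $\sqrt n$. ∎

**Proof of Theorem 3.** Under (I), $\Psi(\theta,0)$ is a sum over $B$ of independent criteria of the form in Section 5.1. Each is continuous, and tends to infinity by Lemma 2, so minimizers exist.

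Given $\xi_2,\xi_3,\dots$, the minimum of one criterion is a concave function of $\xi_1^2$, and is therefore differentiable almost everywhere. At a point of differentiability, all minimizers have the same slope $s_1^2-2s_1$. This slope is strictly decreasing in $\theta$, which proves uniqueness.

By (8), (12) and Theorem 1, $\Psi(\hat\theta,0)\le\Psi(\theta^*,0)+o_p(1)$. The law of $\Psi$ does not depend on $n$, so $\hat\theta-\theta^*\to0$ in probability. Now (17) gives $S_u=L_u+o_p(1)$, with the $L_u$ independent. ∎

**Proof of Theorem 4.** We first bound $\hat\tau_1$ from below. For parameters $(\tau_1,\infty)$, the error solves

$$\langle e,\phi\rangle_n+\tau_1J(e,\phi)=W_n(\phi)-\sqrt n\tau_1\langle v,\phi\rangle .$$

If $\tau_1\lesssim n^{-4/9}$, then $|e|\lesssim n^{.13}$. By Lemma 1, replacing $\langle\cdot,\cdot\rangle_n$ and $W_n$ by $\langle\cdot,\cdot\rangle$ and $W$ changes $e$ by $O_p(n^{-.055})$ in the norm $|\cdot|$. Hence

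$$\mathcal C(\tau_1,\infty)=\Psi_1(1/\tau_1,-\sqrt n\tau_1f_1)+O_p(n^{.075}),$$

where $\Psi_1$ is the criterion of Lemma 2 for $G=H_1$ with inner product $\langle\cdot,\cdot\rangle$.

At $\tau_1=n^{-4/9}$, (1) bounds the norm of the deterministic part of the solution by $n^{1/18}\|v\|$, and $\operatorname{tr}T^2=O(n^{1/9})$. So $\Psi_1$ has mean and variance $O(n^{1/9})$ there. By (12), Lemma 2 and (8),

$$\mathcal C(\hat\tau_1,\infty)\le\mathcal C(\hat\tau)+O_p(1)\le\mathcal C(n^{-4/9},\infty)+O_p(1).$$

Applying Lemma 2 to $\Psi_1$ gives $\hat\tau_1^{-1/4}\le Cn^{1/9}$ with probability tending to one. With Lemma 3, the quantity $\beta=\sqrt n\hat\tau_1$ therefore satisfies

$$cn^{1/18}\le\beta\lesssim n^{1/18} \tag{18}$$

for a constant $c>0$.

Here $b=\beta g_0$, so Lemma 4 reads $(I+\hat\theta\Gamma)h=\hat\theta(w+r+\beta g_0)$. Theorem 1 shows that $\hat t=\hat\theta\beta=O_p(1)$, and that $h=\hat t\{g_0+o_p(1)\}$ in $H_2$. Uniformly for bounded $t\ge0$,

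$$\Psi(t/\beta,b)=t^2[g_0,g_0]-2tJ(w,g_0)+o_p(1).$$

By (8) and (12),

$$\hat t=t^*+o_p(1),\qquad t^*=\max\{J(w,g_0),0\}/[g_0,g_0].$$

The variable $J(w,g_0)$ is centered normal with variance $[g_0,g_0]=E\operatorname{Var}\{g_0(X_2)\mid X_1\}$. This proves the limit law.

Since $\mathrm{df}(\hat\tau)\ge\mathrm{df}(\hat\tau_1,\infty)$, minimality of the GCV score forces $\mathrm{RSS}(\hat\tau)\le\mathrm{RSS}(\hat\tau_1,\infty)$. By (11),

$$\hat t\,\{\hat t[g_0,g_0]-2J(w,g_0)+o_p(1)\}\le0 .$$

Thus, outside an event of vanishing probability, $\tilde f_2=0$ exactly when $J(w,g_0)<0$. That event has probability $1/2$.

Finally, suppose that $\langle f_1,g_0\rangle=0$ and that $n\lambda=O(n^{1/18})$ along a subsequence. The function $z$ is a multiple of $\hat F_1$, and $|z|\lesssim\beta$ by (15). Hence $\langle z,h\rangle_n=o_p(\beta)$, and (16) gives

$$S_2=\beta\{t^*J(g_0)+o_p(1)\}.$$

By (18) and the unbounded support of $t^*$, $P(S_2>n\lambda)$ stays bounded away from zero. This proves necessity. Sufficiency was shown in the proof of Theorem 2. ∎
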